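\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ICFD}{\textsf{ICFD}\xspace}
\newcommand{\EF}{\textsf{EF}\xspace}
\newcommand{\EFO}{\textsf{EF1}\xspace}
\newcommand{\EFX}{\textsf{EFX}\xspace}
\newcommand{\PRP}{\textsf{PRP}\xspace}
\newcommand{\BVS}{\textsc{Balanced Vector Sum}\xspace}
\newcommand{\vcn}{\mathsf{vcn}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Fine-Grained Parameterized Complexity of\\ Incomplete Connected Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Incomplete Connected Fair Division} (\ICFD), exactly $p$ vertices of an $m$-vertex graph must be divided fairly into nonempty connected bundles, one for each agent. Valuations are additive. Gahlawat and Zehavi proved that the problem is W[1]-hard for \EF, \EFO and \EFX, parameterized by $p$ plus the number of agents, when values are written in binary. Ajaykrishnan and Lokshtanov extended this to unary values for \EF.

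We prove hardness for all three notions on stars with unary values, and exclude running time $f(p)m^{o(p)}$ under ETH. For binary values, we determine exactly which bounds on the number of agents, the number $d$ of agent types and the vertex cover number make the problem fixed-parameter tractable in $p$. In particular, with two agents \EFO is tractable on all graphs, while \EFX is W[1]-hard.

For fixed $d\ge2$ and values at most $W$, we solve the \EFO and \EFX problems in time $f(p)W^{d-1}m^{O(1)}$, and the \EF problem with an additional factor $m^{O(\log p)}$. Under SETH, the exponent $d-1$ is optimal for each notion, even if a factor $m^{o(p)}$ is allowed. Finally, we give parameterized approximation schemes for all three notions.
\end{abstract}

\section{Introduction}

When indivisible items are the vertices of a graph, it is natural to ask that each agent's share be connected. This model is due to Bouveret et al.~\cite{Bouveret}. Gahlawat and Zehavi~\cite{GZ} introduced its incomplete version, \ICFD, in which a prescribed number $p$ of the vertices is handed out.

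Their main hardness result is that \EF-, \EFO- and \EFX-\ICFD are W[1]-hard parameterized by $p$, the number of agents and the vertex cover number $\vcn$ together. For \EF they use a star and two identical agents. For \EFO and \EFX they use three agents and $\vcn=2$. Both reductions need values written in binary.

Ajaykrishnan and Lokshtanov~\cite{AL} proved that \EF-\ICFD stays W[1]-hard on stars with unary values, and gave a parameterized approximation scheme for it. They left the corresponding questions for \EFO and \EFX open.

\smallskip\noindent\textbf{Our Contribution.}
We answer these questions, and strengthen the hardness theorem of~\cite{GZ} to bounds that are matched by algorithms. Table~\ref{tab} gives a summary. Throughout, $m$ is the number of vertices, $n$ the number of agents, $d$ the number of agent types, $W$ the largest value of a vertex, and $|I|$ the length of the input in binary. Every agent receives a vertex, so $d\le n\le p$.

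\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|c|c|}
\hline
 & Stars, unary values & Minimal hard $(n,d,\vcn)$, & \multicolumn{2}{c|}{Exponent of $W$}\\
\cline{4-5}
 & & binary values & $d=1$ & $d\ge2$\\
\hline
\EF & W[1]-hard~\cite{AL}; no $f(p)m^{o(p)}$ & $(2,1,1)$~\cite{GZ} & $1$ & $d-1$\\
\EFO & W[1]-hard; no $f(p)m^{o(p)}$ & $(3,2,1)$ & $0$ & $d-1$\\
\EFX & W[1]-hard; no $f(p)m^{o(p)}$ & $(3,2,1)$ and $(2,1,2)$ & $1$ & $d-1$\\
\hline
\end{tabular}
\caption{Theorems~\ref{th:unary}--\ref{th:exp}. The first column assumes ETH for the time bounds. The exponents are for fixed $d$ and are optimal under SETH. For \EF with $d\ge2$, the upper bound carries a factor $\min\{m,2^{\vcn}\}^{O(\log p)}$.}
\label{tab}
\end{table}

Our first theorem removes the need for large numbers. It also covers \PRP, which is proportionality relative to the allocated vertices. The complexity of \PRP-\ICFD was left open in~\cite{GZ}. Its hardness for binary values already follows from that of \EF, since the two notions coincide for two agents.

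\begin{theorem}\label{th:unary}
For $\varphi\in\{\EF,\EFO,\EFX,\PRP\}$, $\varphi$-\ICFD is W[1]-hard parameterized by $p+n$ on stars with $W\le m$. Under ETH, it cannot be solved on these instances in time $f(p)m^{o(p)}$ for any function $f$.
\end{theorem}

Exhaustive search takes time $(nm)^p|I|^{O(1)}$, so the exponent of $m$ is optimal up to a constant factor. The next theorem is a dichotomy for \EFO and \EFX: it classifies every combination of upper bounds on $n$, $d$ and $\vcn$.

\begin{theorem}\label{th:dich}
Let the values be written in binary and let the parameter be $p$.
\begin{enumerate}
\item[(a)] \EFO-\ICFD and \EFX-\ICFD are W[1]-hard on stars with three agents of two types. Moreover, \EFX-\ICFD is W[1]-hard for two identical agents on trees with $\vcn=2$.
\item[(b)] If $n\le2$ or $d=1$, then \EFO-\ICFD is solvable in time $2^{O(p^2)}|I|^{O(1)}$ on all graphs, and \EFX-\ICFD is solvable in polynomial time on stars.
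\end{enumerate}
\end{theorem}

We then determine how the running time must depend on the size of the values. Let
\[\kappa=\max\{1,d-1\}.\]

\begin{theorem}\label{th:exp}
The following hold.
\begin{enumerate}
\item[(a)] \EFO-\ICFD and \EFX-\ICFD are solvable in time $2^{O(p^2)}W^{\kappa}|I|^{O(d)}$.
\item[(b)] \EF-\ICFD is solvable in time $p^{O(p)}W^{\kappa}\min\{m,2^{\vcn}\}^{O(\log p)}|I|^{O(1)}$, and also in time $p^{O(p)}W^{d}|I|^{O(1)}$.
\item[(c)] Fix $\eta>0$, $d\ge1$ and $\varphi\in\{\EF,\EFO,\EFX\}$ with $(\varphi,d)\ne(\EFO,1)$. Under SETH, $\varphi$-\ICFD with $d$ types cannot be solved in time $f(p)W^{\kappa-\eta}|I|^{o(p)}$ for any function $f$, even for $d+1$ agents on trees with $\vcn\le2$.
\end{enumerate}
\end{theorem}

Thus, for these three notions, Theorem~\ref{th:unary} needs unboundedly many types and Theorem~\ref{th:dich}(a) needs binary values.

The dependence on $W$ can be traded for a small error. Given a rational $\eps\in(0,1]$ as part of the input, an \emph{$\eps$-scheme} does one of two things. It either returns an allocation that satisfies $\varphi$ once each agent's utility for her own bundle is multiplied by $1+\eps$, or it correctly reports that no $\varphi$-allocation exists.

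\begin{theorem}\label{th:apx}
All statements of Theorem~\ref{th:exp} hold for $\eps$-schemes, with $1/\eps$ in place of $W$ and with arbitrary binary values. In addition, \EFO-\ICFD and \EFX-\ICFD have $\eps$-schemes running in time $2^{O(p^2)}\eps^{-O(d)}|I|^{O(1)}$.
\end{theorem}

For \EF, the scheme of~\cite{AL} takes time $(\frac1\eps\log\frac p\eps)^{O(dp^2)}|I|^{O(1)}$, and ours takes time $p^{O(p)}\eps^{-d}|I|^{O(1)}$. (Their scheme also handles a variant with empty bundles, which we do not consider.) We know of no earlier scheme for \EFO-\ICFD or \EFX-\ICFD.

The algorithms for \EFO and \EFX rest on an existence theorem. It lets us assume that deleting at most $p^2$ vertices leaves only components with fewer than $p$ vertices.

\begin{theorem}\label{th:exist}
Suppose that the graph contains $n$ pairwise disjoint connected sets $R_1,\dots,R_n$, each with $p-n+1$ vertices. Then there is an \EFX allocation of exactly $p$ vertices in which each $R_j$ contains exactly one bundle.
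\end{theorem}

\smallskip\noindent\textbf{Brief Survey.}
For complete connected allocations, Bil\`o et al.~\cite{Bilo} study the existence of \EFO allocations, and Deligkas et al.~\cite{Deligkas} study parameterized complexity. The work closest to ours is~\cite{GZ,AL}.

Several of our tools come from earlier papers. A star in which each leaf agent tests one inequality is used in~\cite{AL}, and zero-valued leaves that make envy comparisons exact are used in~\cite{GZ}. Splitting numbers into digits and enumerating the carries goes back to Abboud, Lewi and Williams~\cite{ALW}. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} use this splitting for SETH bounds on multidimensional knapsack. The proof of Theorem~\ref{th:exist} adapts the minimal envied subsets of Chaudhury et al.~\cite{CKMS}. Deleting options that must cause envy is an idea of Gan, Suksompong and Voudouris~\cite{GSV}. In~\cite{AL} it is combined with color coding and with decreasing utility targets, and we use both ideas.

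\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$ and $[0,k]=\{0\}\cup[k]$. Logarithms are to base $2$.

\smallskip\noindent\textbf{Graph Theory.}
As in~\cite{GZ}, the input graph $G$ is simple and connected. Hence $\vcn=1$ means that $G$ is a star. A vertex set is \emph{connected} if it induces a connected subgraph, and the empty set counts as connected. A \emph{bundle} is a nonempty connected set. For a bundle $B$, let $\tau(B)$ be the set of vertices $v\in B$ such that $B-v$ is connected. It contains the leaves of every spanning tree of $G[B]$, so $|\tau(B)|\ge2$ whenever $|B|\ge2$.

\smallskip\noindent\textbf{Incomplete Connected Fair Division.}
An instance consists of $G$, additive valuations $u_i:V(G)\to\mathbb N_0$ of $n$ agents, and an integer $p$ with $n\le p\le m$. We assume $W\ge1$. Agents have the same \emph{type} if their valuations are equal, and we index valuations by agents or by types as convenient. An \emph{allocation} is a tuple $(\pi_1,\dots,\pi_n)$ of disjoint bundles of total size $p$. Define the \emph{compared value} of a bundle by
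\[
c_i(B)=\begin{cases}
u_i(B)&\text{for \EF},\\
\min_{v\in\tau(B)}u_i(B-v)&\text{for \EFO},\\
\max_{v\in\tau(B)}u_i(B-v)&\text{for \EFX}.
\end{cases}
\]
For these three notions $\varphi$, a \emph{$\varphi$-allocation} is one with $c_i(\pi_j)\le u_i(\pi_i)$ for all $i,j$. Thus \EF implies \EFX, and \EFX implies \EFO. An allocation is \PRP if $u_i(\pi_i)\ge u_i(\bigcup_j\pi_j)/n$ for all $i$. For \PRP we put $c_i=u_i$. The problem $\varphi$-\ICFD asks whether a $\varphi$-allocation exists.

\smallskip\noindent\textbf{Parameterized Complexity.}
We refer to~\cite{book} for the standard notions, for ETH and SETH, and for the W[1]-hardness of \textsc{Multicolored Clique}. In \textsc{Subset Sum} we are given $N$ nonnegative integers and a target $T\ge1$.

\begin{proposition}\label{P:ss}
The following hold.
\begin{enumerate}
\item[(a)] Under ETH, there are $\gamma\ge1$ and $\delta>0$ such that \textsc{Subset Sum} with $T\le2^{\gamma N}$ cannot be solved in time $O(2^{\delta N})$.
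\item[(b)] Under SETH, for every $\eta>0$ there is $\delta>0$ such that \textsc{Subset Sum} cannot be solved in time $O(T^{1-\eta}2^{\delta N})$.
\end{enumerate}
\end{proposition}

Part (a) follows from the sparsification lemma and the textbook reduction from \textsc{3-SAT}; see~\cite[Lemma 19]{Bonamy}. Part (b) is the main theorem of~\cite{ABHS}.

\begin{proposition}[\cite{NSS}]\label{P:hash}
In time $2^{O(k)}m^{O(1)}$ one can construct $2^{O(k)}\log m$ maps $[m]\to[k]$ such that, for every $k$-subset of $[m]$, one of the maps is injective on it.
\end{proposition}

\subsection{Preliminary Results and Observations}

A \emph{layout} consists of disjoint sets $V_1,\dots,V_n\subseteq V(G)$ and positive integers $p_1,\dots,p_n$ with sum $p$. A \emph{candidate} for agent $j$ is a bundle of size $p_j$ inside $V_j$. Choosing one candidate for each agent always gives an allocation, and we say that this allocation \emph{fits} the layout.

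\begin{observation}\label{O:layout}
In time $p^{O(p)}m^{O(1)}$ one can list layouts such that every allocation fits one of them.
\end{observation}
\begin{proof}
Take each coloring from Proposition~\ref{P:hash} with $k=p$, and each surjection from the colors to the agents. Let $V_j$ be the union of the color classes sent to $j$, and let $p_j$ be the number of these colors.
\end{proof}

Suppose that each agent $j$ has a list $\cL_j$ of candidates. For $s\ge0$, a choice $(B_1,\dots,B_n)$ with $B_j\in\cL_j$ is \emph{$s$-fair} if $c_i(B_j)\le u_i(B_i)+s$ for all $i,j$.

\begin{lemma}\label{L:elim}
Given the numbers $u_i(B)$ and $c_i(B)$ for all list entries, we can decide whether an $s$-fair choice exists. If so, we can find one that simultaneously maximizes every $u_i(B_i)$ among all $s$-fair choices. The time is $\sum_j|\cL_j|$ times a polynomial in $|I|$.
\end{lemma}
\begin{proof}
While possible, delete an entry $B$, from any list, for which some agent $i$ has $c_i(B)>s+\max_{B'\in\cL_i}u_i(B')$. By induction, no member of an $s$-fair choice is ever deleted. So if a list becomes empty, there is no such choice. Otherwise, give each agent her best remaining entry. This choice is $s$-fair because no deletion applies, and it is simultaneously maximal.

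For the running time, sort all entries by $c_i$ and the entries of $\cL_i$ by $u_i$, for every $i$. The maxima only decrease, so each sorted order is scanned once.
\end{proof}

\section{W[1]-hardness Results and Lower Bounds}

In \textsc{$k$-List Sum} we are given $T\ge1$ and nonempty lists $Z_1,\dots,Z_k\subseteq[0,T]$. We must pick one number from each list so that the sum is $T$.

In \BVS we are given $K\ge1$, vectors $x_1,\dots,x_N\in\mathbb N_0^d$ with $N\ge K$, and a target $y\in\mathbb N_0^d$. All the $x_j$ have the same coordinate sum $\sigma$, and $y$ has coordinate sum $K\sigma$. We must find $S\subseteq[N]$ with $|S|=K$ and $\sum_{j\in S}x_j=y$. Because of the balance condition, it suffices that $\sum_{j\in S}x_j\le y$ in every coordinate.

\begin{lemma}\label{L:vec}
There is a computable function $g$ with the following property. For $d\ge2$, an instance of \textsc{$k$-List Sum} can be transformed, in $g(k,d)$ times polynomial time, into an equivalent $d$-dimensional instance of \BVS. It has $K=k+1$, at most $\sum_j|Z_j|+g(k,d)$ vectors, and entries at most $g(k,d)T^{1/(d-1)}$. Adding further copies of its vectors does not change the answer.
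\end{lemma}
\begin{proof}
Let $r=d-1$ and $\beta=\lfloor T^{1/r}\rfloor+1$. Replace each number by the vector of its $r$ digits in base $\beta$. Add a list number $K=k+1$. It contains $(k\beta-s_1,\dots,k\beta-s_r)$ for each $s\in[0,k\beta]^r$ with $\sum_as_a\beta^{a-1}=T$. Once $s_1,\dots,s_{a-1}$ are fixed, $s_a$ is determined modulo $\beta$. Hence there are at most $(k+1)^r$ such vectors, and they can be enumerated by branching. The original instance is a Yes-instance exactly when one can pick a vector from each of the $K$ lists with sum $(k\beta,\dots,k\beta)$.

Let $\Lambda=Kk\beta+1$. Add $\Lambda(K+1)^{j-1}$ to the first coordinate of each vector in list $j$, and add $\Lambda\sum_{j\in[K]}(K+1)^{j-1}$ to the first coordinate of the target. The old first coordinates of any $K$ vectors sum to less than $\Lambda$. By uniqueness of expansions in base $K+1$, any $K$ vectors that sum to the target therefore come from distinct lists. This remains true if vectors are duplicated.

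Finally, merge the lists. Let $\sigma$ be the largest coordinate sum among the vectors and the target. Append a coordinate that raises the sum of each vector to $\sigma$, and that of the target to $K\sigma$.
\end{proof}

In both constructions below, $(x_1,\dots,x_N,y,K)$ is an instance of \BVS, and $M$ is one more than the largest entry of its vectors and target.

\subsection{Stars}

\noindent\textbf{Construction.}
Let the dimension be $d\ge2$, and let $\varphi\in\{\EF,\EFO,\EFX,\PRP\}$. The star has center $z$ and leaves $v_1,\dots,v_N$, $b_1,\dots,b_d$ and $\ell_1,\dots,\ell_d$. We call the $b_a$ \emph{anchors}. There are $n=d+1$ agents, numbered $0,1,\dots,d$, with $u_0=u_1$. Set $p=K+2d+1$. For $a\in[d]$, let $t_a=3nM+KM+y[a]$ and define:
\begin{itemize}
\item $u_a(z)=3nM$, and $u_a(v_j)=M+x_j[a]$ for $j\in[N]$;
\item $u_a(b_a)=2M$ if $\varphi=\EFO$, and $u_a(b_a)=0$ otherwise;
\item $u_a(\ell_a)=t_a/d$ if $\varphi=\PRP$, and $u_a(\ell_a)=t_a$ otherwise;
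\item $u_a(b_{a'})=u_a(\ell_{a'})=0$ for $a'\ne a$.
\end{itemize}
For \PRP we finally multiply all values by $d$ to make them integers. This does not affect fairness, and we ignore it below.

\begin{lemma}\label{L:star}
A $\varphi$-allocation exists if and only if the \BVS instance has a solution.
\end{lemma}
\begin{proof}
Call an allocation \emph{normal} if $\pi_a=\{\ell_a\}$ for all $a\in[d]$. In a normal allocation, $\pi_0$ consists of $z$ and $K+d$ leaves. These are the vertices $v_j$ for $j$ in some set $S$, together with some anchors. Hence $|S|\ge K$, with equality exactly when all anchors are present. Also, $\tau(\pi_0)=\pi_0-z$.

In a normal allocation, agent $a\in[d]$ is satisfied if and only if $c_a(\pi_0)\le t_a$. For the envy notions, this holds because she values the other singletons at zero. For \PRP, her condition is $nt_a/d\ge t_a/d+u_a(\pi_0)$, which is the same inequality. Moreover,
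\begin{equation}\label{E:anchor}
b_a\in\pi_0\quad\Longrightarrow\quad c_a(\pi_0)=3nM+|S|M+\sum_{j\in S}x_j[a].
\end{equation}
Indeed, for \EFO the anchor $b_a$ is her most valuable removable vertex. For the other notions it is a removable vertex of value zero.

Suppose that $S$ is a solution. Take the normal allocation with this set $S$ and all anchors. By~\eqref{E:anchor}, each agent $a\in[d]$ is satisfied. Agent $0$ has the valuation of agent $1$ and a bundle worth at least $t_1\ge u_1(\ell_1)$, so she is satisfied too.

Conversely, take a $\varphi$-allocation. Since $p>n$, one bundle $B$ consists of $z$ and $K+d\ge2$ leaves, and all other bundles are single leaves. Thus $c_a(B)\ge u_a(z)$ for all $a$. An agent of type $a$ who holds a single leaf other than $\ell_a$ has utility at most $2M<u_a(z)/n$. This violates each of the four notions. So every agent of type $a$ holds either $B$ or $\{\ell_a\}$. Agents $0$ and $1$ cannot both hold $\ell_1$, so one of them holds $B$. After exchanging their names if necessary, the allocation is normal.

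If $B$ contained no anchor, then $|S|=K+d\ge K+2$, and $c_1(B)\ge3nM+(K+1)M>t_1$. So $B$ contains some anchor $b_a$. Since $y[a]<M$, equation~\eqref{E:anchor} gives $|S|\le K$. Therefore $|S|=K$ and $B$ contains every anchor. Now~\eqref{E:anchor} gives $\sum_{j\in S}x_j[a]\le y[a]$ for all $a$, so $S$ is a solution.
\end{proof}

\subsection{Two Identical Agents}

\noindent\textbf{Construction.}
Let the dimension be $2$. Take an edge $zz'$. Attach leaves $v_1,\dots,v_N,b_1,b_2$ to $z$, and leaves $b_3,b_4$ to $z'$. This tree has $\vcn=2$. Set $p=K+6$. There are two agents with the common valuation
\[
u(z)=2M,\qquad u(z')=(K+2)M+y[1],\qquad u(v_j)=M+x_j[1],\qquad u(b_1)=\dots=u(b_4)=0.
\]

\begin{lemma}\label{L:two}
If the \BVS instance has a solution, then an \EF allocation exists. If an \EFX allocation exists, then the instance has a solution.
\end{lemma}
\begin{proof}
For a solution $S$, the bundles $\{z,b_1,b_2\}\cup\{v_j:j\in S\}$ and $\{z',b_3,b_4\}$ have equal value.

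Conversely, take an \EFX allocation. Two bundles that avoid $z$ contain at most four vertices in total, so we may assume $z\in\pi_1$. Then $|\pi_2|\le3$ and $|\pi_1|\ge K+3$. Some vertex other than $z$ lies in $\tau(\pi_1)$, so $u(\pi_2)\ge c(\pi_1)\ge2M$. Every leaf is worth less than $2M$. Hence $z'\in\pi_2$, and $u(\pi_2)=u(z')<(K+3)M$.

Thus $\pi_1$ consists of $z$ and at least $K+2$ leaves. Let $S=\{j:v_j\in\pi_1\}$, so that $|S|\ge K$. If $\pi_1$ contained neither $b_1$ nor $b_2$, we would have $c(\pi_1)\ge(K+3)M>u(\pi_2)$. So it contains one of them. Then $c(\pi_1)=u(\pi_1)\ge(|S|+2)M$, which forces $|S|=K$.

It follows that $|\pi_2|=3$, and so $c(\pi_2)=u(\pi_2)$ as well. The two \EFX conditions give $u(\pi_1)=u(\pi_2)$, that is, $\sum_{j\in S}x_j[1]=y[1]$. The second coordinates then agree by balance.
\end{proof}

\subsection{Consequences}

We feed two standard families of \textsc{$k$-List Sum} instances into these constructions.

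\smallskip\noindent\textbf{From cliques.}
Take an instance of \textsc{Multicolored Clique} with $h\ge2$ colors and vertex set $[N]$. We may assume that every two color classes are joined by an edge. Use base $2N+1$, with one digit for each ordered pair $(i,j)$ of distinct colors. The target has $N$ in every digit. There are two kinds of lists.
\begin{itemize}
\item The list of color $i$ has a number for each vertex $v$ of that color, with $v$ in all digits $(i,j)$.
\item The list of the pair $\{i,j\}$ has a number for each edge $vw$ with $v$ of color $i$ and $w$ of color $j$. It has $N-v$ in digit $(i,j)$ and $N-w$ in digit $(j,i)$.
\end{itemize}
All other digits are zero. No carries occur, so the target is reached exactly when the chosen edges join the chosen vertices. Here $k=h+\binom h2$ and $T<(2N+1)^{h^2}$.

\smallskip\noindent\textbf{From subset sums.}
As in~\cite{ABHS}, split the $N$ numbers into $k$ groups of nearly equal size. Let $Z_j$ consist of the subset sums of group $j$ that do not exceed $T$. For constant $k$, the lists have total size $O(2^{N/k})$.

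\begin{proof}[Proof of Theorem~\ref{th:unary}]
Apply Lemmas~\ref{L:vec} and~\ref{L:star} to the clique instances, with $d=h^2+1$. Then $p+n=O(h^2)$, and $W$ is at most $N$ times a function of $h$. Duplicate a vector until $m\ge W$. This is a parameterized reduction.

For the ETH bound, take the instances of Proposition~\ref{P:ss}(a), a constant $k$, and $d=k+1$. Then $p=3k+4$. After the same padding, $W\le m=O(2^{\gamma N/k})$. An $f(p)m^{o(p)}$ algorithm would solve \textsc{Subset Sum} in time $O(2^{\gamma N\cdot o(k)/k})$, including the time for the reduction. For a large enough constant $k$, this is $O(2^{\delta N})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}(a)]
Apply Lemma~\ref{L:vec} with $d=2$ to the clique instances, followed by Lemma~\ref{L:star} or Lemma~\ref{L:two}. The values have polynomially many bits, and $p=O(h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(c)]
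We may assume $\eta<1$. Let $\delta$ be given by Proposition~\ref{P:ss}(b) for $\eta/(2\kappa)$. Start from \textsc{Subset Sum} with a constant $k$, and apply Lemma~\ref{L:vec} in dimension $\kappa+1$. Then use Lemma~\ref{L:star} if $d\ge2$, and Lemma~\ref{L:two} if $d=1$.

We obtain $p=k+O(d)$ and $W=O(T^{1/\kappa})$. The size of the instance and the time to build it are $O((2^{N/k}\log 2T)^{C})$ for an absolute constant $C$. So the supposed algorithm solves \textsc{Subset Sum} in time
\[O\big(T^{1-\eta/\kappa}\,(2^{N/k}\log2T)^{o(k)}\big).\]
For a large enough constant $k$, this is $O(T^{1-\eta/(2\kappa)}2^{\delta N})$, a contradiction.
\end{proof}

\section{An Existence Theorem for \EFX}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Consider tuples of bundles $(\pi_1,\dots,\pi_n)$ that satisfy the \EFX inequalities, have total size at most $p$, and have exactly one bundle in each of $R_1,\dots,R_n$. Such tuples exist, since we can use singletons. Choose one that maximizes $\sum_iu_i(\pi_i)$ and, subject to this, the total size. Renumber the sets so that $\pi_j\subseteq R_j$. Suppose that the total size is less than $p$.

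Call a set $Z$ \emph{envied} if $u_i(Z)>u_i(\pi_i)$ for some agent $i$. Fix $j$. We have $|\pi_j|\le p-n<|R_j|$, so some vertex $v\in R_j\setminus\pi_j$ is adjacent to $\pi_j$. By maximality, adding $v$ to $\pi_j$ destroys \EFX. No agent's utility decreases, so the violated inequality concerns the enlarged bundle. Hence $\pi_j+v-w$ is envied for some $w\in\tau(\pi_j+v)$.

Thus $R_j$ contains an envied connected set of size at most $|\pi_j|$. Let $Z_j$ be a smallest envied connected subset of $R_j$, and let $\chi(j)$ be an agent who envies it. Then $1\le|Z_j|\le|\pi_j|$. Also, $Z_j-w$ is not envied for any $w\in\tau(Z_j)$.

The map $\chi:[n]\to[n]$ has a cycle $C$, possibly of length one. For each $j\in C$, replace the bundle of agent $\chi(j)$ by $Z_j$. Since $\chi$ permutes $C$, each set $R_j$ still contains exactly one bundle. The total size does not grow. The agents in $C$ strictly gain, and the others keep their bundles. Therefore the \EFX inequalities still hold towards the unchanged bundles, and they hold towards each $Z_j$ by its minimality. This contradicts the choice of the tuple.
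\end{proof}

\begin{corollary}\label{C:win}
In time $2^{O(p^2)}|I|^{O(1)}$ we can find either an \EFX allocation, or a set $X$ of at most $p^2$ vertices such that every component of $G-X$ has fewer than $p$ vertices.
\end{corollary}
\begin{proof}
Greedily delete connected sets of size $p-n+1$. If we find $n$ of them, they contain at most $p^2$ vertices in total. We then find the allocation of Theorem~\ref{th:exist} by trying all subsets of these vertices and all assignments of the $n$ sets to the agents. Otherwise, let $X$ be the set of deleted vertices.
\end{proof}

\section{Pseudo-polynomial Algorithms}

Fix a layout. A candidate $B'$ for agent $j$ \emph{dominates} a candidate $B$ if $u_j(B')\ge u_j(B)$ and $c_i(B')\le c_i(B)$ for all $i$. A list $\cL_j$ is \emph{dominating} if every candidate for $j$ is dominated by one of its entries. Replacing bundles by dominating ones preserves $s$-fairness. So, by Lemma~\ref{L:elim}, it suffices to compute short dominating lists.

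To save a factor of $W$, we record all valuations but one and optimize the remaining one. For agent $j$ we define \emph{tracked} valuations $w_1,\dots,w_\kappa$ and a \emph{free} valuation $w_0$ as follows.
\begin{itemize}
\item If $d\ge2$, then $w_0$ is the valuation of some type other than that of $j$, and the other $d-1$ types are tracked.
\item If $d=1$, then the only valuation is tracked, and $w_0=0$.
\end{itemize}
In both cases the valuation of $j$ is tracked.

\subsection{\EFO-\ICFD and \EFX-\ICFD}

For valuations $w_0,\dots,w_r$ and a bundle $B$, let $\mu_a(B)$ be the maximum (for \EFO) or the minimum (for \EFX) of $w_a$ on $\tau(B)$. The compared value of $B$ under $w_a$ is then $w_a(B)-\mu_a(B)$. The \emph{signature} of $B$ is
\[(w_1(B),\dots,w_r(B);\ \mu_0(B),\dots,\mu_r(B)).\]

\begin{lemma}\label{L:sig}
Let $X$ be a set as in Corollary~\ref{C:win}, let $H$ be an induced subgraph of $G$, and let $1\le k\le p$ and $0\le r\le p$. Suppose that $w_1,\dots,w_r$ have values in $[0,W]$, and that each of $w_0,\dots,w_r$ takes at most $\nu$ distinct values on vertices. For every signature of a $k$-vertex bundle of $H$, we can find a $k$-vertex bundle of $H$ with that signature minimizing $w_0$, and one maximizing $w_0$. The total time is $2^{O(p^2)}W^r\nu^{r+1}|I|^{O(1)}$.
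\end{lemma}
\begin{proof}
Try all possibilities for the set $Y=B\cap X$ and for the vector $\mu=(\mu_0(B),\dots,\mu_r(B))$. There are at most $2^{p^2}\nu^{r+1}$ of them. Label each vertex $v$ with the signs, in $\{-,0,+\}$, of the $r+1$ numbers $w_a(v)-\mu_a$.

Let $C_1,\dots,C_s$ be the components of $H-X$. A \emph{stage-$i$ set} is a set $P$ with $|P|\le k$ and $Y\subseteq P\subseteq Y\cup C_1\cup\dots\cup C_i$. Two stage-$i$ sets $P,P'$ are \emph{equivalent} if both of the following hold:
\begin{itemize}
\item $w_a(P)=w_a(P')$ for all $a\in[r]$;
\item there is a label-preserving isomorphism $G[P]\to G[P']$ that fixes $Y$ pointwise.
\end{itemize}
There are at most $2^{O(p^2)}(pW+1)^r=2^{O(p^2)}W^r$ classes. A canonical name for the class of $P$ is found by trying all orderings of $P$.

At each stage we store, for each class, a set minimizing $w_0$ and a set maximizing $w_0$. Stage $0$ has only the set $Y$. To pass to stage $i+1$, extend each stored set by each of the at most $2^p$ subsets of $C_{i+1}$, discard sets with more than $k$ vertices, and keep the extremes of each class. All neighbors of $C_{i+1}$ in a stage-$i$ set lie in $Y$. Hence adding the same subset of $C_{i+1}$ to equivalent sets gives equivalent sets. By induction, the stored sets are the true extremes.

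The class of $P$ determines whether $P$ is a $k$-vertex bundle. An isomorphism maps $\tau(P)$ onto $\tau(P')$, so the labels also determine whether $\mu_a(P)=\mu_a$ for all $a$. At stage $s$, retain the sets that pass both tests. For each signature, take the extremes over all these sets and all choices of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(a)]
Apply Corollary~\ref{C:win}. An \EFX allocation is also \EFO, so we may assume that we obtain $X$. For each layout from Observation~\ref{O:layout} and each agent $j$, apply Lemma~\ref{L:sig} with $H=G[V_j]$, $k=p_j$ and $r=\kappa$.

Among bundles with the same signature, one that minimizes $w_0$ dominates all the others. So we obtain dominating lists in time
\begin{equation}\label{E:time}
2^{O(p^2)}\,W^{\kappa}\min\{m,W+1\}^{d+1}|I|^{O(1)}.
\end{equation}
Lemma~\ref{L:elim} with $s=0$ now decides whether a $\varphi$-allocation fits the layout.
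\end{proof}

\subsection{\EF-\ICFD}

\begin{lemma}\label{L:EF}
For \EF, a dominating list for agent $j$ can be computed within either of the time bounds in Theorem~\ref{th:exp}(b). For the second bound, the entries are given by their value vectors, and the bundle of any one entry can be recovered within the same time.
\end{lemma}
\begin{proof}
Let $H=G[V_j]$ and $k=p_j$. We go through the colorings of $H$ with $k$ colors from Proposition~\ref{P:hash}. For each one, it suffices to consider the bundles that use every color exactly once, as in~\cite{AYZ}.

\emph{First bound.} The graph $H$ has $q\le\min\{m,2^{\vcn}+\vcn\}$ distinct open neighborhoods. We build a bundle one vertex at a time. A \emph{state} consists of the set of used colors, the tracked sums, and a family $\mathcal N$ of at most $\log k+1$ neighborhoods of vertices already chosen.

We start from a single vertex $v$, with $\mathcal N=\{N_H(v)\}$. A transition adds a vertex $v\in\bigcup\mathcal N$ of an unused color. It replaces $\mathcal N$ by any subfamily of $\mathcal N\cup\{N_H(v)\}$ of permitted size. The available transitions depend only on the state. So for each state we keep one set that reaches it and minimizes $w_0$. Every set built in this way is connected.

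Conversely, every bundle with distinct colors can be built. Root a spanning tree of the bundle and list it in preorder, always visiting a child with a largest subtree last. Let $\mathcal N$ consist of the neighborhoods of the listed vertices that still have unlisted children. Apart from the current vertex, these are ancestors $y$ of it whose child towards the current vertex is not their last child. The subtree of that child has at most half as many vertices as the subtree of $y$. Hence there are at most $\log k$ such ancestors.

There are at most $2^k(q+1)^{\log k+1}(pW+1)^\kappa$ states. The sets stored with all $k$ colors form a dominating list, and the first bound follows.

\emph{Second bound.} For a vertex $v$ and a color set $C$, let $S(v,C)\subseteq[0,pW]^d$ be the set of value vectors of the bundles that contain $v$ and use exactly the colors in $C$, each once. The case $|C|=1$ is immediate. For $|C|\ge2$, deleting an edge at $v$ from a spanning tree shows that
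\[
S(v,C)=\bigcup_{v'\in N_H(v)}\ \bigcup_{\emptyset\ne C'\subsetneq C}\big(S(v,C\setminus C')+S(v',C')\big).
\]
Encode vectors as integers in base $2pW+1$. Each sumset is then obtained from one product of polynomials of degree less than $(2pW+1)^d$. The fast Fourier transform computes it in near-linear time.

We list all vectors in the sets $S(v,[k])$. To recover a bundle from a vector, trace the recurrence backwards, scanning the tables for a pair of summands at each step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}(b)]
For each layout, apply Lemma~\ref{L:EF} to every agent, and then apply Lemma~\ref{L:elim} with $s=0$.
\end{proof}

\section{Two Agents or Identical Valuations}

In this section $c_i$ refers to \EFO unless stated otherwise. Two bundles of size $k$ are \emph{adjacent} if their intersection is a connected set of size $k-1$. For adjacent bundles $B,B'$ and every agent $i$,
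\begin{equation}\label{E:adj}
c_i(B')\le u_i(B\cap B')\le u_i(B).
\end{equation}
This inequality can fail for \EFX, and it is the reason why \EFO is easier.

The next lemma is implicit in the proof of~\cite[Lemma 1]{Elbassioni}. We repeat the argument because our notion of adjacency is stronger.

\begin{lemma}\label{L:walk}
Any two $k$-vertex bundles $B,B'$ of a connected graph are joined by a sequence of $O(m)$ bundles in which consecutive bundles are adjacent. The sequence can be found in polynomial time.
\end{lemma}
\begin{proof}
The case $k=1$ is clear, so let $k\ge2$. If $B\cap B'=\emptyset$, let $xy$ be the first edge of a shortest path from $B$ to $B'$, with $x\in B$. Add $y$ to $B$, and remove a leaf other than $x$ of a spanning tree of $B$. The distance to $B'$ decreases.

If $B\cap B'\ne\emptyset$ and $B\ne B'$, let $C$ be a largest component of $B\cap B'$. Some $y\in B'\setminus C$ is adjacent to $C$, and $y\notin B$ because $C$ is a component. Extend a spanning tree of $C$ to one of $B$. It has a leaf outside $C$. Exchange that leaf for $y$. The largest component of the intersection grows.
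\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}(b)]
Consider \EFO first. By Corollary~\ref{C:win}, we may assume that we have the set $X$. Fix a layout. For each $j$ and each component $Q$ of $G[V_j]$ with at least $p_j$ vertices, we build a list $\cL(Q)$ of $p_j$-vertex bundles of $Q$.

For each of the at most two types $a$, apply Lemma~\ref{L:sig} with $H=Q$, $k=p_j$, $r=0$ and $w_0=u_a$. Among its outputs are a bundle minimizing $c_a$ and a bundle maximizing $u_a$. Join these at most four bundles by Lemma~\ref{L:walk}, and let $\cL(Q)$ contain all bundles of the resulting sequences. It has size $O(m)$ and is connected under adjacency. Let $\cL_j$ be the union of the lists $\cL(Q)$ over the components of $G[V_j]$.

Suppose that an \EFO allocation $\Pi$ fits the layout, and let $Q_j$ be the component containing $\pi_j$. We show that an \EFO allocation can be assembled from the lists.

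\emph{Case 1: $d=1$.} Let $t=\min_ju(\pi_j)$, so that $c(\pi_j)\le t\le u(\pi_j)$ for all $j$. Walk in $\cL(Q_j)$ from the minimizer of $c$ to the maximizer of $u$. Let $B_j$ be the first bundle on the walk with $u(B_j)\ge t$. If it is the initial bundle, then $c(B_j)\le c(\pi_j)\le t$. Otherwise, $c(B_j)<t$ by~\eqref{E:adj}. So $(B_1,\dots,B_n)$ is \EFO, and Lemma~\ref{L:elim} finds an \EFO choice.

\emph{Case 2: $n=2$.} We test every pair in $\cL_1\times\cL_2$ under both assignments to the agents. Suppose that all tests fail. For a pair $(B_1,B_2)\in\cL(Q_1)\times\cL(Q_2)$, say that agent $i$ \emph{rejects side $s$} if $u_i(B_s)<c_i(B_{3-s})$. Since $c_i\le u_i$, no agent rejects both sides. Both assignments fail, so exactly one side is rejected by both agents.

This side does not change when one bundle is replaced by an adjacent one. By symmetry, suppose that it is side $2$, so that $u_1(B_2)<c_1(B_1)$. If $B_1'$ is adjacent to $B_1$ and $B_2'$ is adjacent to $B_2$, then~\eqref{E:adj} gives
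\[
u_1(B_1')\ge c_1(B_1)>c_1(B_2)\qquad\text{and}\qquad c_1(B_2')\le u_1(B_2)<u_1(B_1).
\]
So agent $1$ does not reject side $1$ after either replacement. The lists are connected, and hence the same side is rejected by both agents in all pairs.

Now take $B_1$ maximizing $u_1$ and $B_2$ minimizing $c_1$. Then $u_1(B_1)\ge u_1(\pi_1)\ge c_1(\pi_2)\ge c_1(B_2)$, so agent $1$ does not reject side $1$. In the same way, there is a pair in which agent $2$ does not reject side $2$. This is a contradiction.

In both cases the total time is $2^{O(p^2)}|I|^{O(1)}$.

\smallskip
Finally, consider \EFX on a star. The cases $p=n$ and $n=1$ are trivial. Otherwise, one agent holds the center and $p-n$ leaves, and all other agents hold single leaves. Only the inequalities towards the large bundle can fail. Since $n\le2$ or $d=1$, the agents holding single leaves have a common valuation $u$. The compared value of the large bundle is nondecreasing in the values of its leaves. So, for each choice of the agent at the center, it suffices to test one allocation. She receives the $p-n$ leaves of least $u$-value, and the others receive the $n-1$ leaves of greatest $u$-value.
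\end{proof}

\section{Approximation Schemes}

We round each valuation at a scale that bounds the utility of the poorest agent of that type. We keep halving the scales until the rounding error is small. For \EFO and \EFX, we first apply Corollary~\ref{C:win}, and assume that it returns $X$.

\smallskip\noindent\textbf{Algorithm.}
Let $L=\lceil6p/\eps\rceil$. Process each layout from Observation~\ref{O:layout} as follows. For each type $a$, initialize $\theta_a$ to the least power of two that is at least $pW$. Then repeat these steps.
\begin{enumerate}
\item Put $\tilde u_a=Lu_a/\theta_a$ and $\hat u_a(v)=\min\{\lfloor\tilde u_a(v)\rfloor,L+1\}$, and extend $\hat u_a$ additively. Let $\tilde c_a$ and $\hat c_a$ be the corresponding compared values.
\item Compute dominating lists for the valuations $\hat u_a$. Delete every entry $B$ with $\hat c_a(B)>L$ for some $a$. Apply Lemma~\ref{L:elim} to $\hat u$ with $s=p$. If there is no $p$-fair choice, discard the layout. Otherwise, let $\Pi$ be the choice returned.
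\item If some agent $i$, of type $a$, has $\theta_a\ge1$ and $\hat u_a(\pi_i)\le L/2-p$, halve $\theta_a$. Otherwise, output $\Pi$ and stop.
\end{enumerate}
If all layouts are discarded, report that no $\varphi$-allocation exists.

\begin{observation}\label{O:round}
Let $B$ be a bundle with $|B|\le p$. Then $\hat u_a(B)\le\tilde u_a(B)$ and $\hat c_a(B)\le\tilde c_a(B)$. If $\hat u_a(B)\le L$, then $\tilde u_a(B)\le\hat u_a(B)+p$. If $\hat c_a(B)\le L$, then $\tilde c_a(B)\le\hat c_a(B)+p$.
\end{observation}
\begin{proof}
A set with $\hat u_a$-value at most $L$ contains no vertex capped at $L+1$, so each of its vertices loses less than $1$ in rounding. This proves the statements about $u_a$, for arbitrary sets of at most $p$ vertices. A compared value is a minimum or a maximum over a family of subsets of $B$ that does not depend on the valuation. The statements about $c_a$ follow.
\end{proof}

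\begin{lemma}\label{L:sound}
If the algorithm outputs $\Pi$, then $c_i(\pi_j)\le(1+\eps)u_i(\pi_i)$ for all $i,j$.
\end{lemma}
\begin{proof}
Let $a$ be the type of $i$. By Step 2 and Observation~\ref{O:round}, $\tilde c_a(\pi_j)\le\hat c_a(\pi_j)+p\le L+p$. If $\theta_a=1/2$, this gives $c_a(\pi_j)<1$, and so $c_a(\pi_j)=0$.

Otherwise, $\theta_a\ge1$, and Step 3 gives $\hat u_a(\pi_i)>L/2-p\ge2p/\eps$. Since $\Pi$ is $p$-fair,
\[
\tilde c_a(\pi_j)\le\hat u_a(\pi_i)+2p\le(1+\eps)\hat u_a(\pi_i)\le(1+\eps)\tilde u_a(\pi_i).\qedhere
\]
\end{proof}

\begin{lemma}\label{L:complete}
If a $\varphi$-allocation $\Pi^*$ fits a layout, then that layout is not discarded.
\end{lemma}
\begin{proof}
Let $t_a$ be the least utility $u_a(\pi_i^*)$ of an agent $i$ of type $a$. Then $c_a(\pi_j^*)\le t_a$ for all $j$. We show that $t_a\le\theta_a$ holds throughout. It holds initially.

Assume that it holds at the start of a round, and put $\tilde t_a=Lt_a/\theta_a\le L$. For every $j$ and every agent $i$ of type $a$, Observation~\ref{O:round} gives
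\[
\hat c_a(\pi_j^*)\le\tilde t_a\le\min\{L,\ \hat u_a(\pi_i^*)+p\}.
\]
Hence list entries that dominate the bundles of $\Pi^*$ survive the deletion in Step 2 and form a $p$-fair choice. So the layout is not discarded in this round.

By the maximality in Lemma~\ref{L:elim}, $\hat u_a(\pi_i)\ge\hat u_a(\pi_i^*)\ge\tilde t_a-p$. Therefore Step 3 halves $\theta_a$ only when $\tilde t_a\le L/2$, that is, only when $t_a\le\theta_a/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:apx}]
Lemmas~\ref{L:sound} and~\ref{L:complete} prove correctness. No scale drops below $1/2$, so each layout needs $O(d\log(2pW))=|I|^{O(1)}$ rounds. In each round, the rounded values are at most $L+1=O(p/\eps)$. Substituting this bound for $W$ in~\eqref{E:time} and in Lemma~\ref{L:EF} gives all the stated running times.

For the lower bound, take $\eps=1/(pW+1)$. Then $(1+\eps)u_i(\pi_i)<u_i(\pi_i)+1$. All values are integers, so an $\eps$-scheme solves the exact problem, and Theorem~\ref{th:exp}(c) applies.
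\end{proof}

\section{Conclusion}

We showed that the hardness of \ICFD holds for unary values on stars under \EF, \EFO, \EFX and \PRP. For the three envy notions, we found the smallest hard cases in terms of $n$, $d$ and $\vcn$, and the optimal exponent of $W$ under SETH. Gahlawat and Zehavi~\cite{GZ} asked whether \EFO and \EFX differ in difficulty in this model. Theorem~\ref{th:dich} shows that, unless $\mathsf{FPT}=\mathsf{W[1]}$, they do so already for two identical agents.

One gap in the exponent remains. For \EF on general graphs with fixed $d\ge2$, we reach $W^{d-1}$ only at the cost of a factor $m^{O(\log p)}$. If the exponent of $m$ must be independent of $p$, our bounds place the optimal exponent of $W$ between $d-1$ and $d$. We also do not know whether the factor $2^{O(p^2)}$ for \EFO and \EFX can be reduced to $2^{O(p\log p)}$.

\end{document}
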